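# The Maximum Flow Minimum Cut Gap in Continuous-Time Dynamic Networks with Occupancy Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider flow that leaves the source at one instant, never waits, and is subject to time-varying integer bounds on the amount present on each arc. The maximum integral flow $\nu$, the maximum real-valued flow $\nu^*$ and the minimum capacity $\tau$ of a cut made of arc-time pairs can then all differ. Suppose that each dynamic path makes at most $d$ capacity-limited arc traversals, and that no traversal is overtaken by more than $r$ pairwise disjoint ones. The First In First Out (FIFO) condition gives $r=0$. We prove
$$\tau\le \min\{2(r+1)d,\ d^2-d+1\}\,\nu\qquad\text{and}\qquad \nu^*\le 2d\,\nu .$$
When arcs may also be closed or unlimited, we give matching examples. The first factor is then always optimal up to an absolute constant. As $d\to\infty$, it is optimal including the leading constant if $r=o(d)$, and so is the second factor, even for constant delays. The upper bounds extend the theorems of Tardos–Kaiser and of Alon on $d$-intervals from unit capacities to arbitrary integer capacities. We also disprove the conjecture of Aharoni, Kaiser and Zerbib on fractional covers of separated $d$-intervals for every $d\ge3$, and show that its factor $d$ must be replaced by $(2-o(1))d$.

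**Index Terms—** Maximum flow minimum cut theorem, continuous-time dynamic network, occupancy capacity, FIFO condition, $d$-interval.

## I. Introduction

Much of network flow theory rests on two facts: the maximum flow equals the minimum cut, and integer capacities admit an integral maximum flow. In transportation and communication networks, delays and capacities change over time. Moreover, the capacity of a bridge or a tunnel often limits the amount present on it, rather than the rate of entry. We call this an *occupancy capacity*, and we ask what remains of the two facts for such capacities.

For bounds on the entry rate, the theory is well developed. In 1958, Ford and Fulkerson [8] introduced dynamic flows. In 1982, Anderson et al. [3] obtained a maximum flow minimum cut theorem in continuous time. It was extended to arcs with delays by Philpott [19] and to measure-valued flows by Koch et al. [13].

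Less is known for occupancy capacities. In 2007, Melkonian [16] introduced them for constant data and proved NP-hardness. Dressler and Skutella [7] gave an approximation scheme, and Hamacher and Kinscherff [10] showed that the integral problem is strongly NP-hard. In a related discrete model, Liang and Modiano [14] showed that the ratio of cut to flow can be unbounded. In 2022, Mi and Zhang [17] formulated the minimum cost maximum flow problem with time-varying delays and occupancy capacities, one departure time and no waiting. Under FIFO they proposed an augmenting path algorithm, and argued that its integral output meets the capacity of a cut. Example 1 below shows that this equality fails in general. Our purpose is to find the statement that replaces it.

Our starting point is that a dynamic path occupies several time intervals, and so forms a *$d$-interval*. For unit capacities, Kaiser [12], following Tardos [22], proved $\tau\le(d^2-d+1)\nu$. Alon [2] proved $\nu^*\le2d\nu$ and $\tau\le d\nu^*$; see also [5]. Matoušek [15], using set systems of Sgall [20], gave the lower bound $\Omega(d^2/\log d)$ for $\tau/\nu$, and a recent preprint [23] removes the logarithm. Aharoni et al. [1, Conjecture 1.4] conjectured that $\nu^*\le d\nu$ when the $d$ intervals lie on $d$ separate lines. For general capacities, $\tau\le d\nu^*$ follows from known rounding methods [11], and contention resolution [6] gives $\nu^*=O(d)\nu$ with a larger constant.

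We prove that the bounds of Kaiser and Alon hold for arbitrary time-varying integer capacities with no loss in the constants. We then show that the quadratic gap is caused by overtaking. The worst ratio $\tau/\nu$ is $(2-o(1))(r+1)d$ when the overtaking number $r$ is $o(d)$. In particular it is $(2-o(1))d$ under FIFO. The factor $2(r+1)d$ is achieved, for all deadlines at once, by successive shortest paths without reverse arcs. The upper bounds apply to every network of [17]. The matching examples use, in addition, connecting arcs that are at each time either closed or unlimited, and these arcs are not counted in $d$.

The main difficulty is that the known proofs treat feasibility as pairwise disjointness, which fails once the capacity varies during a traversal. We replace disjointness by an exchange lemma (Lemma 8) and by a system of overlapping regions adapted to the capacities (Lemma 9).

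Section II defines the model and states the main theorem. Section III gives three procedures. Section IV proves their guarantees, constructs the matching examples and settles the conjecture. Section V concludes.

## II. Problem Formulation and Basic Concepts

### A. The Dynamic Network and Dynamic Flow

**Definition 1 (dynamic network).** A dynamic network $G$ consists of:

- a finite directed graph without loops, in which parallel arcs are allowed;
- a source with no entering arc and a sink with no leaving arc;
- a horizon $T$ and a departure time $t_s\in[0,T]$;
- for each arc $e$, a continuous delay $w_e:[0,T]\to(0,\infty)$ and an arbitrary capacity $c_e:[0,T]\to\{0,1,2,\dots\}\cup\{\infty\}$.

It satisfies *FIFO* if every function $t+w_e(t)$ is nondecreasing. A *point* is a pair $p=(e,t)$, and its capacity is $c(p)=c_e(t)$.

In [17], all capacities are positive and finite.

**Definition 2 (dynamic path).** A dynamic path $P$ is a walk $e_1,\dots,e_\ell$ from the source to the sink, with times $t_0=t_s$ and $t_i=t_{i-1}+w_{e_i}(t_{i-1})\le T$. Its delay is $w(P)=t_\ell-t_s$, and its *traversals* are the sets $\{e_i\}\times[t_{i-1},t_i]$. We write $p\in P$ if $p$ lies in one of them. The path is *open* if it contains no point of capacity $0$. A traversal is *limited* if it contains a point of finite capacity.

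The traversals of one path are pairwise disjoint. The set $\mathcal P$ of open paths is finite, since the delays are bounded away from zero. From now on, all paths and traversals come from $\mathcal P$. To exclude the values $0$ and $\infty$, we assume that $\mathcal P\ne\emptyset$ and that each path has a limited traversal.

**Definition 3 (dynamic flow).** A flow $f$ assigns a number $f_P\ge0$ to each $P\in\mathcal P$. Its *load* at $p$ is $f(p)=\sum_{P\ni p}f_P$, and it is *feasible* if $f(p)\le c(p)$ for all $p$. Its value and cost are
$$Val(f)=\sum_P f_P,\qquad \phi(f)=\sum_P w(P)f_P .$$
The maximum value of a feasible flow is $\nu^*$. The maximum value of a feasible flow with all $f_P$ integral is $\nu$.

This is the path form of the flows in [17].

### B. The Dynamic Cut

**Definition 4 (dynamic cut).** A cut is a finite set $K$ of points that meets every path. Its capacity is $Cap(K)=\sum_{p\in K}c(p)$, and $\tau$ is the minimum capacity of a cut.

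For a feasible flow $f$ we have $Val(f)\le\sum_{p\in K}f(p)\le Cap(K)$. Hence $\nu\le\nu^*\le\tau$.

A cut in [17] is given by a node set. Each traversal leaving the set is charged its smallest capacity. Choosing a point of smallest capacity in each such traversal gives a cut in our sense that is no more expensive, so our lower bounds on $\tau$ apply to those cuts too. However, node sets admit no upper bound in terms of $d$ and $\nu$. If $n$ unlimited arcs with slightly different delays feed one long arc of capacity $1$, then $\tau=1$, while every node set is charged at least $n$.

**Example 1.** The following is in the spirit of the examples for length-bounded flows [4]. Let $h\ge2$, and put $2h-1$ stages in series. Each stage has an arc of capacity $1$ and delay $h$, and a bypass of capacity $h$ and delay $h+1$. Let $t_s=0$ and $T=(2h-1)h+h-1$.

The paths are the routes with at most $h-1$ bypasses. Any two of them share the unit arc of some stage $i$, and both are on it at time $ih$. Thus $\nu=1$. Any $h-1$ unit arcs can be bypassed, so $\tau\ge h$. Spreading flow evenly over the routes with exactly $h$ unit arcs gives $\nu^*\ge 2-1/h$. This is optimal, because every path contains $h$ of the $2h-1$ points just named. Hence $\nu<\nu^*<\tau$, although all data are positive constants.

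### C. The Main Theorem

**Definition 5 (overtaking number).** The overtaking number of $G$ is the largest number of pairwise disjoint traversals that lie in the interior of one traversal of the same arc. For integers $d\ge1$ and $r\ge0$, we call $G$ a *$(d,r)$-network* if each path has at most $d$ limited traversals and the overtaking number is at most $r$.

FIFO implies overtaking number $0$. If the delay of each arc varies by a factor of at most $\rho$, the overtaking number is less than $\rho$. In an acyclic network with $n$ nodes one may take $d=n-1$.

**Problem 1.** *Determine the largest possible ratios between $\nu$, $\nu^*$ and $\tau$ in $(d,r)$-networks.*

**Theorem 6.** *Every $(d,r)$-network satisfies*

- *(a) $\tau\le\min\{2(r+1)d,\ d^2-d+1\}\,\nu$;*
- *(b) $\nu^*\le2d\,\nu$;*
- *(c) $\tau\le d\,\nu^*$.*

*Among acyclic $(d,r)$-networks, with the capacities $0$ and $\infty$ allowed, these bounds are tight as follows.*

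- *The factor in (a) is always within a factor $16$ of the best possible. It is within a factor $1+o(1)$ when $d\to\infty$ and $r=o(d)$.*
- *Even for constant delays, the factor in (b) is within a factor $1+o(1)$ of the best possible as $d\to\infty$, and the factor in (c) cannot be lowered.*

Part (c) is known, as noted above. We include it because our proof of (a) also yields it.

## III. Algorithm Scheme

We first select the points that matter. Call two points equivalent if they lie in the same traversals. There are finitely many classes. From each class that lies in some traversal and has a point of finite capacity, choose a point of minimum capacity. List the chosen points arc by arc, and by time within each arc, and identify them with
$$Z=\{1,\dots,N\}.$$
Then $1\le c(p)<\infty$ on $Z$, and a flow is feasible if and only if it respects the capacities on $Z$.

A limited traversal meets $Z$ in a nonempty set of consecutive integers, which we call an *interval*. Other traversals miss $Z$. So each path has at most $d$ intervals, and they are pairwise disjoint. The load at $p$ of a multiset of intervals or paths is the number of its members that contain $p$.

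### A. Successive shortest paths

The first procedure augments along shortest paths, as in [17], but never cancels flow.

> **Algorithm 1** Greedy integral flow
>
> 1. Set $f=0$.
> 2. For each $P\in\mathcal P$, in order of nondecreasing delay, set $f_P=\min_{p\in P\cap Z}\,(c(p)-f(p))$.
> 3. Return $f$.

### B. Rounding a real-valued flow

The next lemma is standard.

**Lemma 7.** *Let $M$ be a positive integer and $u:Z\to\mathbb Z_{\ge0}$. A multiset of intervals with load at most $Mu$ can be partitioned into $M$ classes, each with load at most $u$.*

*Proof:* Let $L$ be the load. Consider the system
$$0\le y_I\le1,\qquad L(p)-(M-1)u(p)\le\sum_{I\ni p}y_I\le u(p)\quad(p\in Z).$$
It has the solution $y\equiv1/M$. Its matrix has consecutive ones in each column and is therefore totally unimodular, so there is a $0/1$ solution. Take this solution as one class, and apply induction on $M$ to the rest. ∎

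**Lemma 8 (exchange lemma).** *Let $u:Z\to\mathbb Z_{\ge0}$, and let $A$ and $B$ be multisets of intervals, each with load at most $u$. There is a bipartite graph between $A$ and $B$ with at most $|A|+|B|$ edges and the following property. If any one interval is added to the opposite side and its neighbors are deleted from that side, then the load of that side is still at most $u$.*

*Proof:* Sweep through $p=1,\dots,N$. At $p$, first activate the intervals that start at $p$, one at a time. Then deactivate those that end at $p$, one at a time. Let $\alpha$ and $\beta$ be the current numbers of active members of $A$ and $B$. We maintain a matching of size $\min\{\alpha,\beta\}$ between the active members.

Events for $I\in A$ are handled as follows, with $\alpha,\beta$ taken before the event. Events for $B$ are symmetric.

- If $I$ is activated and $\alpha<\beta$, match it to an unmatched active member of $B$. If $\alpha\ge\beta$, leave it unmatched.
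- If $I$ is deactivated, remove its matching edge, if it has one. If it had one and $\alpha>\beta$, match its former partner to an unmatched active member of $A$.

Let the graph consist of all edges ever used. An event creates at most one edge, and it does so only if it decreases $|\alpha-\beta|$. Each of the $2(|A|+|B|)$ events changes $|\alpha-\beta|$ by one, and this quantity starts and ends at $0$. So exactly half of the events decrease it, which gives the bound on the edges.

Now let $p\in I\in A$. Just after the activations at $p$, the numbers $\alpha$ and $\beta$ are the two loads at $p$. If $\beta<u(p)$, there is room for $I$ at $p$. Otherwise $\beta=u(p)\ge\alpha$. Then $I$ is matched to a member of $B$ that contains $p$, and deleting that member makes room. The case $I\in B$ is symmetric. ∎

> **Algorithm 2** Rounding
>
> **Input:** an integer $M\ge1$ and a multiset $\mathcal M$ of paths with load at most $Mc$.
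>
> 1. Set $f=0$ and $u=c$.
> 2. If $\mathcal M$ is empty, return $f$.
> 3. Partition the intervals of all members of $\mathcal M$ into $M$ classes by Lemma 7. Join each pair of classes by the graph of Lemma 8. Let $\Gamma[I]$ consist of $I$ and all its neighbors.
> 4. Choose $Q\in\mathcal M$ minimizing $\sum_I|\Gamma[I]|$, where $I$ runs over the intervals of $Q$.
> 5. Increase $f_Q$ by $1$, and decrease $u$ by $1$ on $Q\cap Z$.
> 6. Delete from $\mathcal M$ every member that owns an element of $\Gamma[I]$ for some interval $I$ of $Q$. Go to step 2.

Copies of a path count as different members, and each owns its own copies of the intervals.

### C. Markers and regions

Fix an integer $m\ge0$. Let $\Delta$ be the simplex of nonnegative vectors $x=(x_0,\dots,x_m)$ with sum $1$. For $x\in\Delta$ put
$$a_j=(N+1)\sum_{i<j}x_i\quad(0\le j\le m),\qquad a_j=N+1\quad(j>m).$$
We call $a_1,\dots,a_m$ the *markers* and count them with multiplicity. For $0\le j\le m$ define the *region*
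$$R_j(x)=\{p\in Z:\ a_j<p<a_{j+c(p)}\}.$$
For $c\equiv1$ the regions are the gaps between consecutive markers, as in [1], [12]. In general they overlap and need not be intervals. The third procedure spends $c(p)$ markers to pay for a point $p$.

> **Algorithm 3** From markers to points
>
> 1. Set $p_0=0$ and $i=0$.
> 2. While some $p\in Z$ with $p>p_i$ has at least $c(p)$ markers in $(p_i,p]$, let $p_{i+1}$ be the least such $p$, and increase $i$ by $1$.
> 3. Return $K(x)=\{p_1,\dots,p_i\}$.

**Lemma 9.** *For every $x\in\Delta$:*

1. *each $p\in Z$ lies in at most $c(p)$ of the regions;*
2. *$Cap(K(x))\le m$;*
3. *each interval that misses $K(x)$ is contained in some $R_j(x)$ with $x_j>0$.*

*Proof:* (1) Let $j^*$ be the largest index with $a_{j^*}<p$. If $p\in R_j(x)$, then $j\le j^*<j+c(p)$. At most $c(p)$ indices $j$ satisfy this.

(2) The ranges $(p_i,p_{i+1}]$ are disjoint, and each contains at least $c(p_{i+1})$ markers.

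(3) Let the interval $I$ miss $K(x)$, and let $b$ be its first element. Let $j$ be the largest index with $a_j<b$. Then $j\le m$ and $a_{j+1}\ge b$, so $x_j>0$. Let $p_i$ be the last of $p_0,p_1,\dots$ that is smaller than $b$.

Suppose that some $p\in I$ is outside $R_j(x)$. Then $a_{j+c(p)}\le p$, so $a_{j+1},\dots,a_{j+c(p)}$ are markers in $[b,p]\subseteq(p_i,p]$. Hence $p_{i+1}$ exists and $p_{i+1}\le p$. By the choice of $i$ we also have $p_{i+1}\ge b$. Thus $p_{i+1}\in I$, a contradiction. ∎

## IV. Correctness and Tightness

Throughout this section, $k=2(r+1)$.

### A. The upper bounds

Let $G$ be a $(d,r)$-network. For $\theta\ge0$, let $\mathcal P_\theta$ be the set of paths with delay at most $\theta$, and let $f^\theta$ be the restriction of a flow $f$ to $\mathcal P_\theta$. Let $\tau_\theta$ be the minimum capacity of a set of points meeting every path in $\mathcal P_\theta$.

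**Theorem 10.** *Algorithm 1 returns a feasible integral flow $f$ with $\tau_\theta\le kd\cdot Val(f^\theta)$ for every $\theta$. In particular, $\tau\le kd\,\nu$.*

*Proof:* Feasibility and integrality are immediate. Once a path has been processed, it contains a point of $Z$ whose load equals its capacity. So the points of $Z$ saturated by $f^\theta$ meet every path in $\mathcal P_\theta$. Let $K$ be an inclusion-minimal set of such points that still does so. By minimality, each $z\in K$ lies in a traversal $I_z$ that contains no other point of $K$.

Suppose that a traversal $J$ contains $2r+3$ points $z_1<\dots<z_{2r+3}$ of $K$. For $i=1,\dots,r+1$, the traversal $I_{z_{2i}}$ lies strictly between the times of $z_{2i-1}$ and $z_{2i+1}$. This gives $r+1$ pairwise disjoint traversals in the interior of $J$, which is impossible.

Hence each traversal contains at most $k$ points of $K$, and only limited traversals contain any. Therefore
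$$Cap(K)=\sum_{z\in K}f^\theta(z)=\sum_{P\in\mathcal P_\theta}f_P\,|P\cap K|\le kd\cdot Val(f^\theta).\qquad∎$$

This also gives a guarantee for the minimum cost maximum flow problem of [17].

**Corollary 11.** *For every feasible flow $g$, the output $f$ of Algorithm 1 has a real-valued subflow $f'\le f$ with $Val(f')=Val(g)/(kd)$ and $\phi(f')\le\phi(g)/(kd)$.*

*Proof:* For every $\theta$ we have $Val(g^\theta)\le\tau_\theta\le kd\cdot Val(f^\theta)$. Let $f'$ be the part of $f$ of value $Val(g)/(kd)$ obtained by taking the shortest paths first. Then
$$Val((f')^\theta)=\min\{Val(f^\theta),Val(f')\}\ge Val(g^\theta)/(kd).$$
Now apply $\phi(h)=\int_0^\infty(Val(h)-Val(h^\theta))\,d\theta$ to $h=f'$ and $h=g$. ∎

**Theorem 12.** *Algorithm 2 returns a feasible integral flow of value at least $|\mathcal M|/(2dM)$, where $\mathcal M$ is its input. Consequently, $\nu^*\le2d\,\nu$.*

*Proof:* We claim that $u\ge0$ and that $\mathcal M$ has load at most $Mu$ whenever step 2 is reached. This holds initially. Consider one round, with $u$ taken at its start, and let $p$ lie in an interval $I$ of $Q$. Then $u(p)\ge1$. After step 6, the class of $I$ has load at most $u(p)-1$ at $p$, since $I$ was deleted. By Lemma 8, the same holds for every other class. At points outside $Q$ the load does not increase and $u$ is unchanged. This proves the claim. Since the load of $f$ on $Z$ is $c-u$, the output is feasible.

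In a given round, let $n\le d|\mathcal M|$ be the number of intervals. Each class belongs to $M-1$ pairs, so the graph of step 3 has at most $(M-1)n$ edges. Summing over all intervals gives
$$\sum_I|\Gamma[I]|\le n+2(M-1)n\le2dM|\mathcal M| .$$
By the choice of $Q$, the round deletes at most $2dM$ members, and $Q$ is one of them. Each round adds one unit of flow, which proves the bound on the value.

Finally, $\nu^*$ is the optimum of a linear program with integer data, so it is attained by a rational flow $g$. Let $M$ be a common denominator, and take $Mg_P$ copies of each path $P$. Then $|\mathcal M|=M\nu^*$. ∎

The next proof follows the scheme of [1, Section 6], with Lemma 9 supplying the capacities. It uses two published results.

*KKMS theorem* ([21]; for open sets see [1, Theorem 5.4]). For each nonempty $S\subseteq\{0,\dots,m\}$, let $B_S$ be an open subset of $\Delta$. Suppose that every $x\in\Delta$ lies in some $B_S$ with $S\subseteq\{j:x_j>0\}$. Then there are a family $\mathcal S$ with $\bigcap_{S\in\mathcal S}B_S\ne\emptyset$ and weights $\lambda_S\ge0$ on $\mathcal S$ with $\sum_{S\ni j}\lambda_S=1$ for every $j$.

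*Füredi's theorem* [9]. Let $\mathcal S$ be a finite family of nonempty sets of size at most $d$. Let $\lambda_S\ge0$ satisfy $\sum_{S\ni j}\lambda_S\le1$ for every $j$. Then $\mathcal S$ contains at least $\sum_S\lambda_S/(d-1+1/d)$ pairwise disjoint sets.

**Theorem 13.** *We have $\tau\le d\,\nu^*$ and $\tau\le(d^2-d+1)\,\nu$.*

*Proof:* Take $m=\tau-1$. For $|S|>d$ put $B_S=\emptyset$. Otherwise put
$$B_S=\Big\{x\in\Delta:\ P\cap Z\subseteq\bigcup_{j\in S}R_j(x)\ \text{ for some }P\in\mathcal P\Big\}.$$
Each condition $p\in R_j(x)$ consists of two strict inequalities between continuous functions of $x$. Hence $B_S$ is open.

Let $x\in\Delta$. By Lemma 9(2), $K(x)$ is not a cut, so some path misses it. By Lemma 9(3), each of the at most $d$ intervals of this path lies in a region $R_j(x)$ with $x_j>0$. So the KKMS theorem applies. Let $\mathcal S$ and $\lambda$ be as in its conclusion, and fix a common point $x$ of the sets $B_S$, $S\in\mathcal S$. For each $S\in\mathcal S$, choose a path $P_S$ witnessing $x\in B_S$.

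Take any weights $\mu_S\ge0$ on $\mathcal S$ with $\sum_{S\ni j}\mu_S\le1$ for all $j$, and send $\mu_S$ units along each $P_S$. By Lemma 9(1), the load at $p\in Z$ is at most
$$\sum_{j:\,p\in R_j(x)}\ \sum_{S\ni j}\mu_S\le c(p).$$
So this flow is feasible.

Since $\sum_S|S|\lambda_S=m+1=\tau$, we have $\sum_S\lambda_S\ge\tau/d$. The choice $\mu=\lambda$ gives $\nu^*\ge\tau/d$. By Füredi's theorem, $\mathcal S$ contains at least $\tau/(d^2-d+1)$ pairwise disjoint sets. Taking $\mu=1$ on these sets and $\mu=0$ elsewhere gives the second inequality. ∎

### B. The lower bounds

A *timetable* consists of finitely many *bridges* and *itineraries*. Each bridge has its own time axis and a capacity function with values in $\{1,2,\dots\}\cup\{\infty\}$. An itinerary chooses a nonempty set of bridges, and on each of them a closed time interval of positive length that contains a time of finite capacity. On each bridge, the left endpoints of the chosen intervals must be distinct, and so must the right endpoints.

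**Lemma 14.** *For every timetable there is an acyclic network whose paths correspond bijectively to the itineraries. Up to a translation of each time axis, the limited traversals of a path are the intervals of its itinerary, with the given capacities. Each arc other than a bridge carries only one traversal. If the intervals on each bridge have equal lengths, all delays are constant.*

*Proof:* Order the bridges and put $t_s=0$. Translate the axes, and choose $T$, so that all intervals lie in $(0,T)$ and those on each bridge end before those on later bridges begin. Make the bridges node-disjoint arcs. At the left endpoint of each interval, let the delay be the length of that interval. Interpolate linearly between these times, and extend by constants outside them.

Suppose that an itinerary leaves a bridge at time $b$ and enters its next bridge at time $a$. Add a private connecting arc from the head of the first bridge to the tail of the second. Give it constant delay $a-b$, capacity $\infty$ on $[b,a]$, and capacity $0$ elsewhere. In the same way, connect the source (with $b=0$) to the first bridge of the itinerary, and its last bridge to the sink (with $a=T$).

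An open path can enter a connecting arc only at its time $b$. It begins with the connecting arc of some itinerary, and so leaves the first bridge at the time prescribed by that itinerary. Since the right endpoints are distinct, only the next connecting arc of the same itinerary is available. By induction, the path follows this itinerary to the sink. Conversely, every itinerary gives an open path. ∎

In all timetables below, the endpoints are first given as multiples of $1/3$ or of $1/4$. We then make them distinct by shifting each itinerary by its own amount in $(0,1/10)$.

The next construction uses long and short intervals, a device from [15], [20]. Its "first free bridge" rule resembles a rule of Pabbaraju [18]. The quadratic order for unrestricted overtaking is already known [23]. What is new here is the sharp dependence on $r$.

**Theorem 15.** *For every $r\ge0$ and every prime power $q$, there is an acyclic $(q+k,r)$-network with $\nu=1$ and $\tau>kq$. For $r=0$ it satisfies FIFO.*

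*Proof:* Take a projective plane of order $q$, and call its points *sites*. For each site $y$ and each $h\in\{1,\dots,k\}$, take a bridge $(y,h)$. Its capacity is $1$ at the times $1,\dots,k$ and $\infty$ otherwise. We use one long interval and $k$ short ones:
$$L=[\tfrac23,\ k+\tfrac13],\qquad S_i=[i-\tfrac23,\ i+\tfrac23]\quad(1\le i\le k).$$
The interval $L$ contains all $k$ times of capacity $1$, while $S_i$ contains only the time $i$. This remains true after the shifts.

An itinerary chooses a line $\Lambda$ and heights $h_y\ge1$ for $y\in\Lambda$, subject to
$$\sum_{y\in\Lambda}(h_y-1)\le k-1 .$$
It uses $L$ on each bridge $(y,h_y)$, and an arbitrary short interval on each $(y,h)$ with $h<h_y$. Take all such itineraries, and apply Lemma 14. Each itinerary has at most $(q+1)+(k-1)=q+k$ intervals.

*Overtaking.* By their lengths, only a short interval can lie inside another interval, and only inside a long one. Copies of $S_1$ and $S_k$ protrude from every copy of $L$. Copies of $S_i$ and $S_j$ intersect whenever $|i-j|\le1$. So at most $(k-2)/2=r$ copies of $S_2,\dots,S_{k-1}$ are pairwise disjoint. For $r=0$ no two intervals are nested, so the interpolated delays satisfy FIFO.

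*Flow.* The lines of any two itineraries share a site $y$. Suppose that their heights there satisfy $h_y\le h'_y$. On the bridge $(y,h_y)$, the first uses $L$ and the second uses some interval. So they share a point of capacity $1$. This also applies to two copies of one itinerary, and hence $\nu=1$.

*Cut.* Let $K$ be a set of points with $Cap(K)\le kq$. Its points of capacity $0$ meet no path and can be discarded. What remains is at most $kq$ points on bridges. Each site lies on $q+1$ of the $q^2+q+1$ lines, and
$$\frac{kq(q+1)}{q^2+q+1}<k .$$
So for some line $\Lambda$, the bridges of its sites carry at most $k-1$ points of $K$ in total.

For $y\in\Lambda$, let $h_y$ be the least $h$ such that $(y,h)$ carries no point of $K$. Then $h_y\le k$ and $\sum_{y\in\Lambda}(h_y-1)\le k-1$. Each bridge $(y,h)$ with $h<h_y$ carries at most $k-1$ points of $K$, so one of its $k$ short intervals misses $K$. The resulting itinerary misses $K$. Thus $K$ is not a cut. ∎

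**Theorem 16.** *Let $q$ be an odd prime and $d=q+2$. There is an acyclic $(d,0)$-network with constant delays, $\nu=1$ and $\nu^*>2d-9$. It has exactly $d$ bridges, each of constant capacity $1$.*

*Proof:* Consider the irreducible polynomials $g(X)=X^2+aX+b$ over $\mathbb F_q$. There are $(q-1)/2$ of them for each $a$. They have no roots, so we may regard their values as integers in $\{1,\dots,q-1\}$.

Fix $i\in\mathbb F_q$ and $y\ne0$. Exactly $q$ monic quadratics take the value $y$ at $i$. The products $(X-i-s)(X-i-y/s)$ with $s\ne0$ give at least $(q-1)/2$ different ones. Hence
$$\text{at most }(q+1)/2\text{ irreducible }g\text{ satisfy }g(i)=y.\tag{1}$$

The itineraries are the triples $(g,\psi,\sigma)$ with $g$ irreducible, $\psi\in\{0,\dots,2q-2\}$ and $\sigma\in\{1,2,3,4\}$. There are $2q(q-1)(2q-1)$ of them. We take one bridge for each $i\in\mathbb F_q$. On it, the itinerary uses
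$$[\pi_i,\ \pi_i+q-1],\qquad \pi_i=(2q-1)g(i)+\psi .$$
We also take two extra bridges. Regard the coefficient $a$ as an integer in $\{0,\dots,q-1\}$, and put $\bar\sigma=2\sigma\bmod5$. On the extra bridges, the itinerary uses
$$[5a+\sigma,\ 5a+\sigma+1]\qquad\text{and}\qquad[5a+\bar\sigma,\ 5a+\bar\sigma+1].$$
For fixed $a$, these four patterns are the case $d=2$ of [1, Example 2.1].

*Any two itineraries share an integer time on some bridge.* Let them be $(g,\psi,\sigma)$ and $(g',\psi',\sigma')$. We always have $|\sigma-\sigma'|\le1$ or $|\bar\sigma-\bar\sigma'|\le1$. So if $a=a'$, they meet on an extra bridge.

Now let $a\ne a'$. Since $|\psi-\psi'|\le2q-2$, some $\delta\in\{-1,0,1\}$ satisfies
$$|(2q-1)\delta+\psi-\psi'|\le q-1 .$$
The polynomial $g-g'$ has degree one, so $g(i)-g'(i)\equiv\delta\pmod q$ for some $i$. Both values lie in $\{1,\dots,q-1\}$, so their difference as integers equals $\delta$. Therefore $|\pi_i-\pi'_i|\le q-1$, and the itineraries meet on bridge $i$.

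*Each integer time on a bridge lies in at most $2q(q+1)$ itineraries.* On bridge $i$, there are at most $q$ possible values of $\pi_i$. Each determines $g(i)$ and $\psi$, and by (1) belongs to at most $4(q+1)/2$ itineraries. On an extra bridge, the time determines $a$ and leaves at most two values of $\sigma$. This gives at most $(q-1)(2q-1)$ itineraries.

Extend every interval by $1/4$ at both ends, and then shift the itineraries. Each new interval contains the old one. A real time lies in the new interval only if its nearest integer lies in the old one. So both properties persist, the second now for all real times. Give the bridges constant capacity $1$ and apply Lemma 14, which yields constant delays.

The first property gives $\nu=1$. By the second, it is feasible to send $1/(2q(q+1))$ units along every path. Hence
$$\nu^*\ge\frac{(q-1)(2q-1)}{q+1}>2q-5=2d-9.\qquad∎$$

*Proof of Theorem 6:* The upper bounds are Theorems 10, 12 and 13.

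For (a) with $r=o(d)$, apply Theorem 15 with the largest prime $q\le d-k$. By the prime number theorem $q=(1-o(1))d$, so $\tau/\nu\ge(1-o(1))kd$.

For general $r$ and $d\ge4$, let $k'$ be the largest even integer not exceeding $\min\{k,d/2\}$. Then $k'\ge\min\{k,d/4\}$. By Bertrand's postulate, there is a prime $q$ with $d/4\le q\le d-k'$. Theorem 15, with $k'/2-1$ in place of $r$, gives a $(d,r)$-network with $\tau/\nu>k'q\ge\min\{kd,d^2\}/16$. For $d\le3$ the factor in (a) is at most $7$, and there is nothing to prove.

For (b), apply Theorem 16 with the largest prime $q\le d-2$.

For (c), take $n\ge d$ bridges of capacity $1$. For each set of $d$ bridges, take an itinerary that uses $[0,1]$ on each of them. Every path occupies $d$ of the $n$ points at time $1/2$, so $\nu^*\le n/d$. A cut leaves fewer than $d$ bridges untouched, so $\tau\ge n-d+1$. Now let $n\to\infty$. ∎

### C. The conjecture of Aharoni, Kaiser and Zerbib

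A *separated $d$-interval* is a union of $d$ closed intervals, one on each of $d$ disjoint lines. For a finite family of them, let $\nu$ be the largest number of pairwise disjoint members. Let $\nu^*$ be the largest total of nonnegative weights on the members such that each point carries weight at most $1$. By linear programming duality, $\nu^*$ equals the fractional covering number $\tau^*$.

Conjecture 1.4 of [1] states that $\tau^*\le d\nu$. It holds for $d=1$ by Gallai's theorem on intervals, and for $d=2$ by Tardos's bound $\tau\le2\nu$ [22].

**Theorem 17.** *The conjecture is false for every $d\ge3$. As $d\to\infty$, the supremum of $\tau^*/\nu$ over finite families of separated $d$-intervals is $(2-o(1))d$.*

*Proof:* The itineraries of Theorem 16 are pairwise intersecting separated $(q+2)$-intervals with $\nu^*>2q-5$. Take the largest prime $q\le d-2$, and give the members pairwise disjoint intervals on the remaining lines. Together with Alon's bound $\tau^*\le2d\nu$ [2], this proves the second statement.

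For $d=3$, take the ten members given by the columns below. An entry $\pi$ stands for the interval $[\pi,\pi+2]$.

| $x$ | 2 | 3 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\pi_1$ | 1 | 2 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
| $\pi_2$ | 8 | 4 | 9 | 5 | 1 | 10 | 6 | 2 | 11 | 7 |
| $\pi_3$ | 6 | 3 | 10 | 7 | 4 | 1 | 11 | 8 | 5 | 2 |

The entries satisfy $x\equiv1+\pi_1\equiv4+3\pi_2\equiv4+4\pi_3\pmod{13}$. Every nonzero residue modulo $13$ is $\pm s$ or $\pm2s$ for some $s\in\{1,3,4\}$. So for any two members, the entries in some row $\pi_j$ differ by $\pm1$ or $\pm2$ modulo $13$. These entries lie in $\{1,\dots,11\}$, so they differ by at most $2$ as integers. Thus $\nu=1$.

The entries in each row are distinct, so every point lies in at most three members. Hence $\nu^*\ge10/3>3$.

For $d>3$, start with $d$ copies of each of these ten members, and add $d-3$ lines one at a time. On each new line, give the existing members pairwise disjoint intervals inside $[0,1]$. Then add $3d-1$ new members that use all of $[0,1]$ on this line. On the earlier lines, give them intervals that meet no others. The family remains pairwise intersecting, and each point lies in at most $3d$ members. Therefore
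$$\nu^*\ge\frac{10d+(d-3)(3d-1)}{3d}=d+\frac1d>d.\qquad∎$$

The weighted form [1, Conjecture 1.6] contains Conjecture 1.4, so it also fails for every $d\ge3$.

## V. Conclusion

We have proved an approximate maximum flow minimum cut theorem for flows with one departure time, no waiting and arbitrary time-varying integer occupancy capacities. When arcs may be closed or unlimited, the worst ratio between the minimum cut and the maximum integral flow is $\Theta(d\min\{r+1,d\})$. It equals $(2-o(1))(r+1)d$ when $r=o(d)$. Under FIFO, Algorithm 1 loses a factor of at most $2d$ against the real-valued optimum, and no method with integral output can guarantee an asymptotically smaller factor on this class.

The results have three limitations. We do not determine the leading constant when $r$ is of order $d$ or larger. Our tight examples use closed and unlimited arcs; counting these too gives paths of at most $2d+1$ arcs, while for positive finite capacities Example 1 gives only $\tau/\nu\ge(d+1)/2$. Finally, Algorithms 1 and 2 work on lists of dynamic paths, and we do not claim a running time polynomial in the size of the network.
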